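# Exact Conditional Calibration of Log-Linear Sampling Budgets within a Factor $e$ of Their Own Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional conformal methods for sampled LLM outputs need the position of the first correct candidate on every calibration prompt. Finding it may take unboundedly many samples, and a fixed cap can put the target coverage out of reach. We give a deterministic procedure that needs no cap and returns an *exact* solution of the quantile regression on the uncensored scores, whenever one exists. For budgets that are log-linear in the features, it checks at most $e\sum_i\min\{K_i,b_i\}$ candidates. Here $K_i$ is the position of the first correct candidate on calibration prompt $i$, and $b_i$ is the budget that the fit assigns to that prompt. The bound holds for every data set, feature dimension and coverage level. If several fits are required, $b_i$ is the largest of their budgets. Under exchangeability, the unregularized procedure keeps the finite-sample conditional guarantee of Gibbs, Cherian and Candès. We also prove that $e$ is optimal in the worst case among deterministic procedures. On the Box–Cox scale with exponent $p$, the optimal deterministic factor is $(1-p)^{-1/p}$ for $p<1$, and no constant factor is possible for $p\ge1$.

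## 1. Introduction

Large language models (LLMs) often produce a correct answer only after several attempts. Conformal prediction turns repeated sampling into a guarantee by returning a set of candidates that contains a correct one with probability at least $1-\alpha$ [15]. Ye, Pan and Li [16] make this guarantee conditional on prompt features. Their method, Conditional Factuality Control (CFC), applies the augmented quantile regression of Gibbs, Cherian and Candès [9] to the score of the best correct candidate.

CFC takes these scores as given, but each one has to be found by sampling and labelling. In [16], sampling stops after $M$ candidates, and a prompt with no correct candidate receives the largest score. No threshold covers such a prompt. With two candidates per image, for example, the coverage reported there on Flickr8k stops at 97.75% against a target of 99%.

Raising the cap is expensive. Suppose that a few of the $N$ calibration prompts form a hard group that needs $M$ samples each, and that a fraction $\alpha/2$ of the other prompts are unsolvable. A common cap that reaches the hard group spends order $\alpha NM$ labels on prompts that the final rule may abandon after one sample.

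*Motivation.* Ideally, we would run each calibration prompt only up to its own final budget. That budget depends on the labels not yet collected. With one global threshold, we can advance all prompts together and stop when enough have succeeded. With overlapping groups or continuous features, raising one score can lower the fit elsewhere, so earlier work may be wasted. We ask how this waste grows with the number of features.

On the logarithmic scale, it is bounded by a constant. Our procedure, *Lazy CFC*, fits the regression as if every unsolved prompt were about to succeed. It then spends labels on each unsolved prompt in proportion to that prompt's dual variable.

Our main contributions are:

- We prove that **Lazy CFC** recovers an exact uncensored fit, when one exists, at no more than $e$ times the cost of the fitted log-linear budgets on the calibration prompts. For Box–Cox exponent $p<1$, the factor is $(1-p)^{-1/p}$ (Theorem 4.1).
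- We show that it retains **conditional coverage** under exchangeability and without regularization (Theorem 4.2). We also relate its cost to out-of-sample cost (Proposition 4.3).
- We prove a **matching lower bound** for deterministic procedures on worst-case data, for every real $p$. It holds even for one test prompt and a unique fit (Theorem 4.4).

## 2. Related Work

**Conformal prediction and conditional guarantees.** Gibbs et al. [9] obtain coverage over a linear class of covariate shifts. Jung et al. [11] and Duchi [7] give high-probability guarantees for ordinary quantile regression. These methods, like CFC, start from fully observed scores. Our coverage argument is that of [9]. The new results concern the cost of obtaining the fit.

**Calibration from incomplete labels.** The closest work in aim is that of Yu et al. [17], who obtain the fully verified conformal threshold from partial verification. We seek an entire regression fit. Censored quantile regression [14] and conformalized survival analysis [3] take the censoring as given. Davidov et al. [5] allocate a sampling budget across calibration prompts and correct for the resulting censoring by reweighting. It is classical that a quantile regression fit does not change when scores above it are increased, and Portnoy and Koenker [13] use this fact to speed up computation. We know of no earlier dimension-free bound on the labels needed to find the exact fit.

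**Optimization with costly inputs.** Comparing the cost of queries with a hindsight benchmark is standard in computing under uncertainty [4, 8, 12]. Solving an optimistic problem and evaluating only what its solution uses is the principle of lazy shortest-path search [6]. Our potential argument is a Bregman-type argument related to online covering [1, 2], and the nested sets in our lower bound come from that literature. The constants, and the extremal sequence $1/k$, are those of the inequalities of Carleman, Hardy and Knopp [10]. Unlike in online covering, all constraints here are known in advance. The lower bound must therefore hide them in the scores.

## 3. Preliminaries

### 3.1 Conformal Factuality with Budgets

Each prompt $X$ has a list of candidates $Y_1,Y_2,\dots$, ordered without using correctness labels. The order may be the sampling order or a verifier ranking. With correctness indicator $A$, let

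$$K=\min\{j:A(X,Y_j)=1\}\in\{1,2,\dots\}\cup\{\infty\}.$$

A finite *budget* $b\ge0$ returns the first $\lfloor b\rfloor$ candidates, and it succeeds exactly when $K\le b$. We define its *cost* as $\min\{K,b\}$. Up to rounding, this is the number of returned candidates that must be inspected before finding a correct one or exhausting the set.

The calibration prompts $X_1,\dots,X_N$ are known, and $K_1,\dots,K_N$ are hidden. A *check* on prompt $i$ reveals whether its next candidate is correct.

The conformal score is $g_X(K)$. Each $g_x:(0,\infty)\to\mathbb R$ is fixed in advance and continuously differentiable, with $g_x'>0$. It is extended to $0$ and $\infty$ by limits. A score threshold $q$ gives the budget

$$b_x(q)=\sup\{s>0:g_x(s)\le q\},\qquad \sup\emptyset=0 .$$

We write $g_i$ and $b_i(\cdot)$ when $x=X_i$, and $y_i^*=g_i(K_i)$ for the true scores.

We say that the scale has *order $p$* if $s\mapsto s^{1-p}g_x'(s)$ is nonincreasing for every $x$. The basic examples are the Box–Cox scales

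$$h_p(s)=\frac{s^p-1}{p}\quad(p\neq0),\qquad h_0(s)=\log s .$$

The normalized score $(\log s-\mu(x))/\sigma(x)$, for any pretrained $\mu$ and $\sigma>0$, also has order $0$. Put

$$H_p=(1-p)^{-1/p}\quad(p<1,\ p\ne0),\qquad H_0=e,\qquad H_p=\infty\quad(p\ge1).$$

### 3.2 From Quantile Regression to Calibration Programs

A *program* $\theta$ consists of features $\Phi_i=\Phi(X_i)\in\mathbb R^d$, a vector $m\in\mathbb R^d$ and a ridge parameter $\lambda\ge0$. At scores $y\in(\mathbb R\cup\{\infty\})^N$, it maximizes

$$D_\theta(\beta;y)=m^\top\beta-\frac\lambda2\|\beta\|^2-\sum_{i=1}^N(\Phi_i^\top\beta-y_i)_+ . \tag{3.1}$$

The pinball loss is $(1-\alpha)(y-q)+(q-y)_+$. Hence (3.1) includes the following fits and extends them to infinite scores.

- Ordinary quantile regression has $m=(1-\alpha)\sum_i\Phi_i$ and $\lambda=0$.
- The *CFC program* for a test prompt $x$ has $m=(1-\alpha)\big(\sum_i\Phi_i+\Phi(x)\big)$ and $\lambda=0$. A maximizer $\beta$ gives the *CFC budget* $b_x(\Phi(x)^\top\beta)$.
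- The ridge objective of CFC-PAC [16] is the CFC program with $\lambda>0$ and an adjusted level.

To compare with the fixed-point rule of [16], note that imputing a test score $s$ subtracts $(\Phi(x)^\top\beta-s)_+$ from (3.1). A maximizer $\beta$ of the CFC program remains optimal for every $s\ge\Phi(x)^\top\beta$. With ties broken in its favour, the largest fixed point is therefore $\Phi(x)^\top\beta$.

By concavity, $\beta$ maximizes (3.1) exactly when it has a *multiplier* $v\in[0,1]^N$, meaning that

$$\sum_iv_i\Phi_i=m-\lambda\beta,\qquad v_i=\begin{cases}1&\text{if }\Phi_i^\top\beta>y_i,\\0&\text{if }\Phi_i^\top\beta<y_i.\end{cases} \tag{3.2}$$

When $\lambda=0$, complementary slackness for linear programs shows that all maximizers have the same set of multipliers. We fix any measurable solver that returns a pair $(\beta,v)$ satisfying (3.2) whenever one exists.

## 4. Method

We first present the procedure and its cost, then its coverage and optimality. Appendix A contains the proofs.

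### 4.1 Lazy CFC: Calibration without a Cap

Let $\Theta$ be the family of programs to be solved. It may contain one program, or programs for many test prompts, levels and feature maps. The algorithm keeps a lower bound $\ell_i\le K_i$ and a credit $w_i$ for each prompt.

> **Algorithm 1: Lazy CFC**
>
> 1. Mark every prompt *open*, and set $\ell_i=1$ and $w_i=0$.
> 2. Find $\theta\in\Theta$ whose solver output $(\beta,v)$ at the scores $y_i=g_i(\ell_i)$ has $v_i>0$ for some open $i$. If there is none, stop and return the solver's $\beta$ for each program.
> 3. Increase the credit of each open prompt at speed $v_i\,\ell_i\,g_i'(\ell_i)$, until $w_i=\ell_i$ for some open $i$.
> 4. Check each open prompt with $w_i=\ell_i$. Close it if the candidate is correct, and otherwise increase $\ell_i$ by one. Go to step 2.

If some program has no maximizer, the algorithm returns nothing. On the logarithmic scale, the speed in step 3 is simply $v_i$.

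**Theorem 4.1 (Exactness and cost).** *Suppose that the scale has order $p<1$ and that every $\theta\in\Theta$ has a maximizer at the true scores. Choose any such maximizers, let $q^*_{\theta,i}$ be their fitted values, and set*

$$c_i=\min\Big\{K_i,\ \sup_{\theta\in\Theta}b_i(q^*_{\theta,i})\Big\},\qquad C=\sum_{i=1}^Nc_i .$$

*If $C<\infty$, Algorithm 1 stops after at most $H_pC$ checks. For every $\theta\in\Theta$, it returns an exact maximizer of $D_\theta(\cdot\,;y^*)$.*

For one fit $\hat\beta$ on the logarithmic scale, the theorem reads

$$\#\text{checks}\ \le\ e\sum_{i=1}^N\min\big\{K_i,\exp(\Phi_i^\top\hat\beta)\big\}.$$

The right side is finite even when some prompts are unsolvable. No distributional assumption is made.

For finite $\Theta$, the algorithm makes at most $(H_pC+1)|\Theta|$ solver calls. Programs may also be added to $\Theta$ as test prompts arrive, with the same bound on the total number of checks. If $\Theta$ contains the programs of all possible test prompts, no labels are needed after calibration. For infinite $\Theta$, we bound the checks but not the work of the search in step 2.

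### 4.2 Conditional Coverage

Let $\hat b$ be the CFC budget that Algorithm 1 returns for $X_{N+1}$. Set $\hat b=\infty$ if it returns nothing or does not stop.

**Theorem 4.2 (Conditional coverage).** *Let $(X_i,K_i)_{i=1}^{N+1}$ be exchangeable, let $\Phi$ be fixed, and let $\Theta$ contain the unregularized CFC program for $X_{N+1}$. For every nonnegative integrable $f$ in the linear span of the features,*

$$\mathbb E\big[f(X_{N+1})\,\mathbf 1\{K_{N+1}>\hat b\}\big]\le\alpha\,\mathbb E[f(X_{N+1})].$$

The event on the left is that a finite budget is issued and its set contains no correct answer. Unsolvable test prompts count towards this event. If too many prompts are unsolvable, no finite budget can reach the target, and the procedure may issue none.

### 4.3 Efficiency Analysis

The benchmark $C$ is measured on the calibration prompts. The next result relates it to the cost on a new prompt.

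**Proposition 4.3 (Out-of-sample cost).** *Let $T$ be the number of checks made by Algorithm 1.*

*(a) Assume exchangeability, a fixed $\Phi$ and a scale of order $p<1$. Let $\Theta$ consist of the CFC program for $X_{N+1}$, and suppose that it has a maximizer almost surely. Let $b^+$ be the supremum of the CFC budgets for $X_{N+1}$ after the single score $y_N^*$ is replaced by $+\infty$, with $b^+=\infty$ if that program has no maximizer. Then*

$$\mathbb E[T]/N\le H_p\,\mathbb E\min\{K_{N+1},b^+\}.$$

*(b) Let the data be i.i.d., let $\Phi$ be fixed and bounded, and let $g_x=h_p$ with $0\le p<1$. Suppose that*

$$\bar D(\beta)=\mathbb E\big[(1-\alpha)\Phi(X)^\top\beta-(\Phi(X)^\top\beta-h_p(K))_+\big]$$

*has a unique maximizer $\beta^\circ$. If $\Theta$ consists of the CFC programs of all prompts, then almost surely*

$$\limsup_{N\to\infty}T/N\le H_p\,\mathbb E\min\{K,b_X(\Phi(X)^\top\beta^\circ)\}.$$

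No deterministic procedure improves the factor in Theorem 4.1, even if it only has to return one budget.

**Theorem 4.4 (Optimality).** *Fix $\alpha\in(0,1)$, $p\in\mathbb R$ and $0<\rho<H_p$, and use the scale $h_p$. There exist features, including an intercept, for $N$ calibration prompts and one test prompt, and a finite family of vectors $(K_1,\dots,K_N)$, with the following properties.*

1. *For each vector, the CFC program has a unique maximizer and $C<\infty$.*
2. *Every deterministic procedure that returns the correct test budget on the whole family makes more than $\rho C$ checks on some member.*

In this construction, $C$ can be made arbitrarily large with $N$ and $d$ fixed. An additive allowance depending only on $N$ and $d$ therefore does not help. Together, Theorems 4.1 and 4.4 give the following values.

| Score | $-1/K$ | $\log K$ | $\sqrt K$ | $K$ |
|---|---|---|---|---|
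| Optimal deterministic factor | $2$ | $e$ | $4$ | unbounded |

With a single global threshold, all four scores define the same rule. With features, the choice of scale determines whether exact calibration is possible at constant overhead. Equally spaced verifier scores are affine in $K$ and correspond to the last column.

## 5. Conclusion

Conditional calibration of sampling budgets does not require a common cap or complete scores. On the logarithmic scale, spending labels in proportion to the dual variables finds an exact fit within a factor $e$ of its own cost. This factor is optimal for deterministic procedures on worst-case data. Whether randomization or i.i.d. sampling permits a smaller universal factor remains open.

## References

[1] Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. *FOCS*, 2016.

[2] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.

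[3] E. Candès, L. Lei and Z. Ren. Conformalized survival analysis. *JRSS B*, 2023.

[4] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan and A. Sahai. Query strategies for priced information. *JCSS*, 2002.

[5] H. Davidov, S. Feldman, G. Freidkin and Y. Romano. Calibrated predictive lower bounds on time-to-unsafe-sampling in LLMs. Preprint, 2025.

[6] C. Dellin and S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. *ICAPS*, 2016.

[7] J. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.

[8] T. Feder, R. Motwani, R. Panigrahy, C. Olston and J. Widom. Computing the median with uncertainty. *SIAM J. Comput.*, 2003.

[9] I. Gibbs, J. Cherian and E. Candès. Conformal prediction with conditional guarantees. *JRSS B*, 2025.

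[10] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge, 1952. See also K. Knopp, Über Reihen mit positiven Gliedern, *J. London Math. Soc.*, 1928.

[11] C. Jung, G. Noarov, R. Ramalingam and A. Roth. Batch multivalid conformal prediction. *ICLR*, 2023.

[12] S. Kahan. A model for data in motion. *STOC*, 1991.

[13] S. Portnoy and R. Koenker. The Gaussian hare and the Laplacian tortoise. *Statistical Science*, 1997.

[14] J. Powell. Censored regression quantiles. *J. Econometrics*, 1986.

[15] V. Quach et al. Conformal language modeling. *ICLR*, 2024.

[16] K. Ye, Q. Pan and S. Li. Conditional factuality controlled LLMs with generalization certificates via conformal sampling. arXiv:2603.27403, 2026.

[17] Z. Yu, Y. Gu, V. Partovi Nia and M. Asgharian. Conformal prediction under partial verification. arXiv:2610.10829, 2026.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Theorem 4.1

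Throughout the run, $\ell_i\le K_i$, with equality on closed prompts. Hence $y\le y^*$ and $D_\theta(\cdot\,;y)\le D_\theta(\cdot\,;y^*)$. The current objective is thus bounded above. It is piecewise linear or strongly concave, so it attains its maximum.

Each pass through steps 3 and 4 makes at least one check. After each pass, prompt $i$ has received $\lfloor w_i\rfloor$ checks. At all times $w_i\le\ell_i$.

**Step 1: exactness.** Suppose that the algorithm stops, and let $(\beta,v)$ be the solver's output for some program. An open prompt has $v_i=0$, so (3.2) gives $\Phi_i^\top\beta\le y_i\le y_i^*$. A closed prompt has $y_i=y_i^*$. Thus (3.2) also holds at $y^*$, and $\beta$ is a maximizer there. This step uses none of the hypotheses of the theorem.

**Step 2: an inequality for the current multiplier.** Consider a pass that uses program $\theta$ and output $(\beta,v)$. Let $\beta^*$ be the chosen maximizer at $y^*$. Write $q_i=\Phi_i^\top\beta$, $q_i^*=\Phi_i^\top\beta^*$ and $Q(\beta)=m^\top\beta-\frac\lambda2\|\beta\|^2$. We have

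$$D_\theta(\beta;y)\le D_\theta(\beta;y^*)\le D_\theta(\beta^*;y^*).$$

Together with the concavity of $Q$ and (3.2), this gives

$$\sum_i(q_i^*-y_i^*)_+-\sum_i(q_i-y_i)_+\le Q(\beta^*)-Q(\beta)\le\sum_iv_i(q_i^*-q_i).$$

By (3.2), $(q_i-y_i)_+=v_i(q_i-y_i)$. Since $v_i\le1$, it follows that

$$\sum_iv_iy_i\le\sum_iv_iq_i^*-\sum_i(q_i^*-y_i^*)_+\le\sum_iv_i\min\{q_i^*,y_i^*\}\le\sum_iv_i\,g_i(c_i).$$

For the last inequality, note that either $c_i=K_i$, or $b_i(q_i^*)\le c_i<\infty$ and hence $q_i^*\le g_i(c_i)$.

Closed prompts satisfy $g_i(c_i)\le y_i$. Removing them leaves

$$\sum_{i\text{ open}}v_i\big(g_i(c_i)-g_i(\ell_i)\big)\ge0. \tag{A.1}$$

**Step 3: a potential.** Since $s^{1-p}g_i'(s)$ is nonincreasing,

$$g_i(c)-g_i(\ell)\le\ell^{1-p}g_i'(\ell)\int_\ell^cs^{p-1}\,ds=\ell\,g_i'(\ell)\,h_p(c/\ell),$$

both for $c\ge\ell$ and for $c<\ell$. The value $c_i=0$ can occur only if $g_i(0)>-\infty$. This forces $p>0$, so all terms are finite.

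Let $\dot w_i$ be the speed in step 3 of the algorithm, with $\dot w_i=0$ on closed prompts. Then (A.1) implies

$$\sum_i\dot w_i\,h_p(c_i/\ell_i)\ge0 .$$

Now use $w_i\le\ell_i$ and the monotonicity of $h_p$, and integrate over the run so far:

$$0\le\sum_i\int_0^{w_i}h_p(c_i/s)\,ds=\sum_{i:\,w_i>0}w_i\,h_p\!\left(\frac{H_pc_i}{w_i}\right).$$

For $p\ne0$, the equality follows from $\int_0^w(c/s)^p\,ds=w(c/w)^p/(1-p)$ and $H_p^p=1/(1-p)$. For $p=0$, it follows from $\int_0^w\log(c/s)\,ds=w\log(ec/w)$.

Let $W=\sum_iw_i$, and suppose that $W>0$. Since $h_p$ is concave and increasing, Jensen's inequality gives $h_p(H_pC/W)\ge0$. Therefore $W\le H_pC$ at all times. The number of checks is at most $W$, so the algorithm stops within the stated bound. ∎

### A.2 Proof of Theorem 4.2

Let $\theta$ be the CFC program for $X_{N+1}$, and define

$$D^+(\beta)=D_\theta(\beta;y^*)-\big(\Phi(X_{N+1})^\top\beta-y_{N+1}^*\big)_+ .$$

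This objective is symmetric in the $N+1$ observations. If it has a maximizer, let $v\in[0,1]^{N+1}$ be its multiplier of least Euclidean norm. Otherwise set every $v_i=1-\alpha$. In both cases, $v$ is equivariant under permutations and

$$\sum_{i=1}^{N+1}f(X_i)(1-v_i)=\alpha\sum_{i=1}^{N+1}f(X_i).$$

Exchangeability gives $\mathbb E[f(X_{N+1})(1-v_{N+1})]=\alpha\,\mathbb E[f(X_{N+1})]$.

Suppose that $K_{N+1}>\hat b$. Then the algorithm has returned some $\hat\beta$, which maximizes $D_\theta(\cdot\,;y^*)$ by Step 1 above. Moreover, $\Phi(X_{N+1})^\top\hat\beta<y_{N+1}^*$. Thus $\hat\beta$ also maximizes $D^+$, and (3.2) gives $v_{N+1}=0$. Hence $\mathbf 1\{K_{N+1}>\hat b\}\le1-v_{N+1}$. Multiplying by $f(X_{N+1})$ and taking expectations proves the claim. ∎

### A.3 Proof of Proposition 4.3

**(a)** Write $D=D_\theta(\cdot\,;y^*)$, and let $\beta^*$ maximize it. Let $D^{(i)}\ge D$ be the objective with the $i$th hinge term deleted. Let $b^{(i)}$ be the supremum of $b_i(\Phi_i^\top\beta)$ over the maximizers of $D^{(i)}$, or $\infty$ if there are none. The vector $m$ is symmetric in all $N+1$ prompts. By exchangeability, $(K_i,b^{(i)})$ therefore has the law of $(K_{N+1},b^+)$.

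We claim that $c_i\le\min\{K_i,b^{(i)}\}$. This is immediate if $b^{(i)}\ge K_i$. Otherwise, $D^{(i)}$ has a maximizer $\beta'$ with $\Phi_i^\top\beta'<y_i^*$. Then

$$D^{(i)}(\beta^*)\ge D(\beta^*)\ge D(\beta')=D^{(i)}(\beta').$$

So $\beta^*$ maximizes $D^{(i)}$, and $b_i(\Phi_i^\top\beta^*)\le b^{(i)}$. Summing the claim over $i$ and applying Theorem 4.1 proves (a).

**(b)** Let $\|\Phi\|\le L$. For every test prompt, $D_\theta(\beta;y^*)/N$ differs by at most $L\|\beta\|/N$ from the empirical version of $\bar D(\beta)$. That version is an average of i.i.d. $L$-Lipschitz functions that vanish at $0$. Almost surely, the objectives therefore converge to $\bar D$ uniformly on compact sets and uniformly over test prompts.

Fix $r>0$. The maximum of $\bar D$ on the sphere of radius $r$ about $\beta^\circ$ is below $\bar D(\beta^\circ)$. For large $N$, the same comparison holds for every program in $\Theta$. By concavity, each has a maximizer inside that sphere. Thus

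$$c_i\le\min\{K_i,\ b_i(\Phi_i^\top\beta^\circ+Lr)\}.$$

For $0\le p<1$, the budget is a finite continuous function of the threshold, so these variables are bounded. Apply Theorem 4.1 and the strong law of large numbers, then let $r\downarrow0$ along a sequence. ∎

### A.4 Proof of Theorem 4.4

The main calibration prompts form an array. At each stage, one hidden row has finite scores, and these scores encode which prompts matter at the next stage. To locate that row, a procedure must spend checks in the other rows. The prompts that it chose then receive small budgets.

Write $h=h_p$, and define $G_k$ by

$$h(G_k)=\frac1k\sum_{j=1}^kh(1/j).$$

Then $kG_k\to H_p$. For $p<1$ and $p\neq0$, this follows from $(kG_k)^p=\frac1k\sum_j(j/k)^{-p}\to1/(1-p)$. For $p=0$, it is Stirling's formula. For $p\ge1$, the power mean inequality gives $kG_k\ge\sum_{j\le k}1/j$.

Since the harmonic series diverges, we can choose $n\ge3$, then $\varepsilon\in(0,1)$ and an integer $R>n$, such that

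$$(1-\varepsilon)(R-n)\sum_{k=3}^nG_k>\rho\Big(R\sum_{k=1}^n\frac1k+n^2\Big). \tag{A.2}$$

**Step 1: scenarios.** Take $R$ rows of $n$ prompts, called *cells*. Each row has an *active set*, which is initially the whole row. Between moves, an active set must be empty or have at least three cells. A *move* specifies:

- a *key row* whose active set is nonempty;
- for every other row, an ordered, possibly empty, list of active cells to remove;
- one extra bit.

The active cells of the key row become *key cells*, and its active set is emptied. A *scenario* is a sequence of moves that ends with all active sets empty. It has at most $R$ moves, so the set $\mathcal I$ of scenarios is finite.

A scenario $I$ assigns a value $a_i^I>0$ to every cell. A cell removed from an active set of current size $k$ gets the value $1/k$. If a set $B$ of size $k$ becomes key at move $s$, its values are defined by

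$$h(a_i^I)=h(G_k)-\frac{\delta}{sk}+\eta z_i,\qquad i\in B .$$

Here $z\in\mathbb R^B$ is a unit vector with $\sum_iz_i=0$ that depends only on the first $s$ moves. We give distinct vectors $z$ to distinct moves that have the same preceding history and the same key row. This is possible because $k\ge3$. Choose $\delta,\eta>0$ small enough that all key values are defined and lie in $((1-\varepsilon)G_k,1)$.

**Step 2: separation.** Suppose that scenarios $I$ and $J$ first differ at move $s$. Let $B$, of size $k$, be the key set of $I$ at that move, and let $z^I$ be its vector.

If $J$ uses a different key row, then under $J$ the cells of $B$ are removed one at a time, except that a final subset may become key at a move $s'>s$. In either case,

$$\sum_{i\in B}h(a_i^J)\ge kh(G_k)-\frac\delta{s+1}>kh(G_k)-\frac\delta s=\sum_{i\in B}h(a_i^I).$$

If $J$ uses the same key row, the two sums are equal, and

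$$\sum_{i\in B}z_i^I\big(h(a_i^J)-h(a_i^I)\big)=\eta\big(\langle z^I,z^J\rangle-1\big)<0 .$$

There are finitely many pairs. So for some $\tau\in(0,1)$, all of them satisfy

$$\sum_{i\in B}(1-\tau z_i^I)\big(h(a_i^J)-h(a_i^I)\big)>0. \tag{A.3}$$

Let $\kappa_i^I=\lceil\Gamma a_i^I\rceil$ for a large number $\Gamma$. Since $h(\Gamma a)-h(\Gamma a')=\Gamma^p(h(a)-h(a'))$, the strict inequalities (A.3) remain true with $\kappa$ in place of $a$ once $\Gamma$ is large. They have the following consequence.

$(*)$ *If $\mu$ is a probability vector on $\mathcal I$ and $\sum_J\mu_Jh(\kappa_i^J)\le h(\kappa_i^I)$ on all key cells of $I$, then $\mu$ is the unit vector $\mathbf e_I$.*

To see this, suppose that $\mu$ is supported on scenarios that share the first $s-1$ moves of $I$. Sum the assumed inequalities over the $s$th key set, with the positive weights in (A.3). Scenarios that also share move $s$ contribute zero to the difference between the two sides. All others contribute positively, so they have no mass. Induction on $s$ proves $(*)$.

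**Step 3: realization as a CFC program.** Every prompt has features $\Phi=(1,\varphi)$ with $\varphi\in\mathbb R^{\mathcal I}$. Note that $h(1)=0$ and $h(2)>0$. We start with the following prompts.

- Cell $i$ has $\varphi_i=(h(\kappa_i^J))_{J\in\mathcal I}$. In scenario $I$, it has $K_i=\kappa_i^I$ if it is a key cell, and $K_i=\infty$ otherwise.
- For each $J\in\mathcal I$, one prompt has $\varphi=-h(2)\mathbf e_J$ and $K=1$.
- One prompt has $\varphi=h(2)\mathbf 1$ and $K=2$.

In scenario $I$, consider maximizing $\mathbf 1^\top\mu$ subject to $\varphi_i^\top\mu\le h(K_i)$ for these prompts. The constraints include $\mu\ge0$ and $\mathbf 1^\top\mu\le1$, and $\mathbf e_I$ is feasible. By $(*)$, it is the unique optimum. Linear programming duality gives weights $u^I\ge0$, supported on tight constraints, with $\sum_iu_i^I\varphi_i=\mathbf 1$.

Choose $0<\zeta\le(1-\alpha)h(2)$ such that $\zeta u_i^I<1$ for all $i$ and $I$. Then add the remaining prompts.

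- The test prompt has $\varphi=(h(\nu_J))_{J\in\mathcal I}$, for distinct integers $\nu_J\ge2$.
- A *balancing* prompt has $K=\infty$. Its vector is chosen so that all vectors $\varphi$, including that of the test prompt, sum to $\zeta\mathbf 1/(1-\alpha)$. Its $I$th coordinate is at most $\zeta/(1-\alpha)-h(\nu_I)\le0$.
- There are $n_0$ *anchor* prompts with $\varphi=0$ and $K=1$.

The CFC program now has $m=((1-\alpha)(N+1),\,\zeta\mathbf 1)$. Put $v_i=\zeta u_i^I$ on the first three types of prompt and $v_i=0$ on the balancing prompt. Give the anchors the common value that makes $\sum_iv_i=(1-\alpha)(N+1)$. This value lies in $(0,1)$ once $n_0$ is large in terms of $\alpha$ and the number of other prompts. In particular, $N$ and $d$ do not depend on $\Gamma$.

The vector $\beta=(0,\mathbf e_I)$ satisfies (3.2) with this $v$, so it is a maximizer. Any maximizer $(\beta_0,\mu)$ satisfies (3.2) with the same $v$. The anchors then force $\beta_0=0$. Since every $v_i<1$, the vector $\mu$ is feasible for the linear program above. It is tight wherever $u_i^I>0$, so it is optimal and equals $\mathbf e_I$.

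The maximizer is therefore unique, and the test budget is $\nu_I$. Each cell has $c_i=\kappa_i^I$, and every other calibration prompt has $c_i\le2$. This proves property 1. If $I$ has at most $n$ moves, it has at most $n^2$ key cells, and

$$C\le\Gamma\Big(R\sum_{k=1}^n\frac1k+n^2\Big)+2N. \tag{A.4}$$

**Step 4: the adversary.** Call a cell in an active set of size $k$ *heavy* if it has received at least $(1-\varepsilon)\Gamma G_k$ checks. Take $\Gamma$ so large that, in every scenario, each cell of a key set of size $k$ has $K_i>(1-\varepsilon)\Gamma G_k+1$.

The adversary builds a scenario move by move. It answers truthfully on cells that are already key and on prompts outside the array. On all other cells it answers "incorrect". Call a row *available* if its active set is nonempty and has no heavy cell. Initially, every row is available.

When a check makes the last available row unavailable, the adversary makes a move with that row as key and with bit $0$. In every other row, it removes heavy cells one at a time, re-evaluating heaviness at the current size. It stops when no heavy cell remains or when only two active cells remain. In the latter case, it removes those two as well.

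This move is consistent with all previous answers, because each new key cell has received fewer than $(1-\varepsilon)\Gamma G_k+1$ checks. After the move, every row with a nonempty active set is available. Each move shrinks every nonempty active set, so there are at most $n$ moves.

While some active set is nonempty, there is an available row. The history can then be completed by making that row key and emptying all other active sets, with either value of the bit. Both completions agree with every answer so far, and they have different test budgets. A correct procedure therefore cannot stop before the adversary has completed a scenario $I$. It does stop, since the answers always agree with some member of a finite family on which it halts.

At least $R-n$ rows of $I$ are never key. In each of them, a heavy cell was removed at every size $k=n,n-1,\dots,3$. On scenario $I$, the procedure therefore makes at least

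$$(1-\varepsilon)\Gamma(R-n)\sum_{k=3}^nG_k$$

checks. By (A.2) and (A.4), this exceeds $\rho C$ for all sufficiently large $\Gamma$. ∎
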